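# Exact echo index for inputs with long repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The echo index is the number of stable responses that a driven dynamical system has to a given input. For systems that switch slowly between finitely many maps with attracting fixed points, Ashwin and Ceni bounded it below by the number $E$ of entire attractor sequences. We prove matching upper bounds, and we allow periodic attractors. Under an open transversality condition, the echo index of every slow input equals, whenever it is defined, a rank computed from a finite automaton. For recurrent inputs we decide exactly when it is defined, and it then equals $E$. The proof bounds the volume of uncaptured states by a product of autonomous escape volumes, and it allows chaotic basin boundaries and critical points. For random inputs, a mild condition with no hyperbolicity of the basin boundaries ensures that, almost surely, exactly $E$ responses attract almost every state. Examples show that neither condition can simply be dropped, however long the repetitions are. The random result applies to symmetric leaky tanh networks with small enough leak rate, for almost all input weights and biases.

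## 1. Introduction

A recurrent neural network (RNN) may answer one input stream in several ways, depending on its internal state. This can be a useful memory or a source of errors. In either case one needs to know that a list of the network's responses is complete, and that requires an upper bound on their number.

The echo state property [7, 8] describes the case of one response; see [11] for a recent account. Ceni, Ashwin, Livi and Postlethwaite [3] introduced the echo index to count several responses. Ashwin and Ceni [1] studied it for inputs that select among finitely many multistable maps. Their main result [1, Theorem 2.3] says that, if all symbols are repeated long enough, the index is at least the number $E$ of entire attractor sequences. They obtain an exact value, namely one, only when one of the maps attracts the whole space to a point [1, Theorem 2.4]. They also point out that switching can create further attractors, with an example in which the symbol changes at every step. We know of no later work that gives the upper bound in the multistable case.

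Here we obtain that upper bound for every slow input under a transversality condition (Theorem 2.8), and for almost every slow input under a condition on orbits alone (Theorem 2.10). The rest of this section fixes definitions. Section 2 proves the two theorems and shows that the hypotheses of [1] alone do not give equality, even for arbitrarily long repetitions. Section 3 verifies our hypotheses for RNNs, and Section 4 discusses what remains open.

### 1.1. Switching dynamics and input repetitions

Let $X\subset\mathbb R^d$ be compact and equal to the closure of its interior, and let $\ell$ be Lebesgue measure. Given maps $f_i:X\to X$ for $i\in U=\{0,\dots,M-1\}$, $M\ge2$, and an input $\mathbf v\in U^{\mathbb Z}$, we study
$$x[k+1]=f_{v[k]}(x[k]),\qquad \Phi_{s,t}=f_{v[t-1]}\circ\dots\circ f_{v[s]}.\tag{1}$$
A *block* of $\mathbf v$ is a maximal run of one symbol, possibly infinite. We write $\mathcal U_m$ for the inputs whose blocks all have length at least $m$.

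As in [1], we also consider the subshift $\mathcal U(m^\pm)$ in which blocks of $i$ have lengths between $m_i^-$ and $m_i^+\le\infty$. A *repetition measure* on it is the stationary law of the following process. After $m_i^-$ repeats, a block of $i$ is prolonged with probability $p_i\in(0,1)$ at each step, up to length $m_i^+$. It is followed by each other symbol with a fixed positive probability. This process is generated by a finite irreducible Markov chain. Hence almost every input contains every admissible word arbitrarily far in the past and in the future.

### 1.2. Attracting solutions and the echo index

We use the definitions of [3, Section 3.2]. An *entire solution* satisfies (1) for all $k\in\mathbb Z$. A *uniformly attracted neighbourhood* of it is a family of compact neighbourhoods $B[k]$ of $x[k]$ in $X$ such that $f_{v[k]}(B[k])\subset B[k+1]$ and
$$\lim_{n\to\infty}\ \sup_{s\in\mathbb Z}\ \sup_{y\in B[s]}|\Phi_{s,s+n}(y)-x[s+n]|=0.$$
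A solution with such a neighbourhood is a *uniformly attracting entire solution* (UAES).

The input has *echo index* $\mathcal I(\mathbf v)=q$ if there are UAESs $\mathbf x_1,\dots,\mathbf x_q$ such that:

- $\inf_k|x_l[k]-x_{l'}[k]|>0$ for $l\ne l'$;
- for each $\eta>0$ they have uniformly attracted neighbourhoods with $\ell(X\setminus\bigcup_lB_l[k])<\eta$ for all $k$.

If there is no such family, the index is undefined.

The informal description in [1, Section 1.2] asks only that almost all states be attracted. Accordingly, the *weak echo index* $\mathcal I_w(\mathbf v)\le\infty$ is the least number of UAESs such that, for every starting time, almost every trajectory is asymptotic to one of them. Each UAES attracts a set of positive measure, so any such family contains a solution asymptotic to any given UAES. It follows that $\mathcal I_w=\mathcal I$ whenever $\mathcal I$ is defined.

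## 2. Sufficient conditions to determine the exact echo index

We first reduce the count to a volume estimate, and then prove that estimate in two settings.

### 2.1. Attractor sequences and their ranks

**Assumption 2.1.** For all $i,j\in U$:

(i) $f_i$ is $C^1$ on a neighbourhood of $X$, and $\det Df_i\ne0$ almost everywhere.

(ii) $f_i$ has finitely many hyperbolic attracting periodic orbits, with union $S_i$.

(iii) The compact set $K_i$ of points of $X$ not attracted to $S_i$ has measure zero.

(iv) $S_i\cap K_j=\emptyset$.

**Remark 2.1.** When all periods are one, this is [1, Assumption 2.1]. By (i), preimages of null sets are null.

Put $S=\bigcup_iS_i$. For $a\in S$, let $P_ja$ be the unique point of $S_j$ with $|f_j^{n+1}(a)-f_j^n(P_ja)|\to0$. Thus $P_j=f_j$ on $S_j$. If the attractors are fixed points, $P_ja$ is the attractor of $f_j$ whose basin contains $a$, and $P_j^2=P_j$.

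An *entire attractor sequence* is a sequence $\mathbf a\in S^{\mathbb Z}$ with $a[k+1]=P_{v[k]}a[k]$. For fixed points this is the notion of [1], with the time index shifted by one. Let $E=E(\mathbf v)$ be the number of these sequences.

Write $P_{s,t}=P_{v[t-1]}\cdots P_{v[s]}$. As in automata theory, the *rank* of the window $[s,t)$ is $r(s,t)=\#P_{s,t}(S)$. Enlarging a window cannot raise its rank. Define
$$r^-=\min_{s<t}r(s,t),\qquad r^+=\lim_{n\to\infty}\max_s r(s,s+n).$$
The sets $S[t]=\bigcap_{s<t}P_{s,t}(S)$ satisfy $P_{v[t]}S[t]=S[t+1]$, and they consist of the values at time $t$ of the entire attractor sequences. Their size is nonincreasing in $t$. It is constant in the far past, where it therefore equals $E$. Hence
$$r^-\le E\le r^+.$$

Call $[s,t)$ a *reset window* if its rank is $r^-$. In that case $P_{s,t}(S)=S[t]$. Call $\mathbf v$ *resetting* if reset windows occur arbitrarily far in the past and in the future. This holds if $r^-=r^+$. It also holds if $\mathbf v$ is recurrent, meaning that each of its words recurs in both time directions. For a resetting input, $\#S[t]=r^-=E$ for all $t$, so distinct entire attractor sequences differ at every time.

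A fixed iterate of $f_j$ carries a small ball about $a\in S$ close to a point of $S_j$, where some iterate is a contraction. So there are $\rho>0$, $C_0\ge1$ and $\lambda\in(0,1)$ such that
$$|f_j^n(x)-f_j^n(y)|\le C_0\lambda^{2n}|x-y|,\qquad |f_j^n(x)-P_j^na|\le C_0\lambda^{2n}\tag{2}$$
for all $j\in U$, $a\in S$, $n\ge1$ and $x,y\in X$ within $\rho$ of $a$. Fix $\delta>0$ such that $2C_0\delta\le\rho$ and distinct points of $S$ are more than $4\delta$ apart. Fix $m_0\geq1$ with $C_0\lambda^{m_0}\le\min(1,\delta)$, and put $N(a)=\{x\in X:|x-a|\le2\delta\}$.

A time $t$ is *settled* if $v[t-m_0]=\dots=v[t-1]$. For $\mathbf v\in\mathcal U_{m_0}$, any $m_0$ consecutive times include a settled one. The next two lemmas make the tracking argument of [1, Lemma 2.2] uniform in time. Assumption 2.1 is in force throughout Section 2.

**Lemma 2.1.** *Let $\mathbf v\in\mathcal U_{m_0}$, $a\in S_{v[s-1]}$ and $x,y\in N(a)$. Then $|\Phi_{s,t}x-\Phi_{s,t}y|\le C_0^2\lambda^{t-s}|x-y|$ for all $t\ge s$. Moreover $|\Phi_{s,t}x-P_{s,t}a|\le\delta$ for all settled $t\ge s+m_0$.*

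**Proof.** Until the block containing $s-1$ ends, $P_{s,t}a=\Phi_{s,t}a$. By (2), both trajectories stay within $2C_0\delta\le\rho$ of this point. By (2) and induction, at the end of each later block they are within $\delta$ of $P_{s,t}a$, and a complete block of length $n$ contracts their distance by $\lambda^n$. The two incomplete blocks each cost a further factor $C_0$. If $t\ge s+m_0$ is settled, the last run in $[s,t)$ has length at least $m_0$, and (2) gives the second claim. ∎

**Lemma 2.2.** *Let $\mathbf v\in\mathcal U_{m_0}$ and let $\mathbf a$ be an entire attractor sequence. There is a UAES $\mathbf x^{\mathbf a}$ with $|x^{\mathbf a}[t]-a[t]|\le\delta$ at all settled times. For each $n\ge m_0$ it has a uniformly attracted neighbourhood such that $B[s]$ contains every $y$ with $\Phi_{s,t}y\in N(a[t])$ for some settled $t\in[s,s+n]$.*

**Proof.** Let $\tau\to-\infty$ through settled times spaced at least $m_0$ apart. By Lemma 2.1, the compact sets $\Phi_{\tau,k}N(a[\tau])$ are nested and shrink to a point $x^{\mathbf a}[k]$. These points form an entire solution with the stated bound. Put
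$$B[s]=\{y\in X:\ |\Phi_{s,k}y-x^{\mathbf a}[k]|\le C_0^2\lambda^{k-s-n}\operatorname{diam}X\ \text{ for all }k\ge s\}.$$
These sets are compact, positively invariant and uniformly attracted. By Lemma 2.1 they contain the points described. In particular they are neighbourhoods of $x^{\mathbf a}[s]$. ∎

The states at time $s$ that are *uncaptured* up to time $t$ form the set
$$Y_{s,t}=\{x\in X:\ \operatorname{dist}(\Phi_{s,k}x,S_{v[k-1]})>2\delta\ \text{ for }s<k\le t\}.$$

**Proposition 2.3.** *Let $\mathbf v\in\mathcal U_{m_0}$.*

*(a) If $\mathcal I(\mathbf v)$ is defined, then $\mathcal I(\mathbf v)\ge r^+\geq E$.*

*(b) Suppose $\ell(Y_{s,t})\to0$ as $t\to\infty$, for each $s$. Then $\mathcal I(\mathbf v)=r^+$ if it is defined, and $\mathcal I_w(\mathbf v)=E$ if $\mathbf v$ is resetting.*

*(c) If $\sup_s\ell(Y_{s,s+n})\to0$ and $r^-=r^+$, then $\mathcal I(\mathbf v)$ is defined and equals $E$.*

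**Proof.** (a) Let $\mathbf x_1,\dots,\mathbf x_q$ realize the index, and take their neighbourhoods for some $\eta<\min_a\ell(N(a))$. Choose $T\ge m_0$ such that $\Phi_{s,t}B_l[s]$ lies within $\delta$ of $x_l[t]$ whenever $t\ge s+T$. There is an $s$ with $r(s-1,s+T+m_0)\ge r^+$. Take a settled $t\in[s+T,s+T+m_0]$.

For each $a\in S_{v[s-1]}$, the set $N(a)$ meets some $B_l[s]$. Lemma 2.1 then gives $x_l[t]\in N(P_{s,t}a)$. At least $r^+$ disjoint sets arise in this way, so $q\ge r^+$.

(b) Each $\mathbf x_l$ attracts a set of positive measure, so it is asymptotic to a captured trajectory. By Lemma 2.1, at some late settled time $s$ we have $x_l[s]\in N(a_l)$ with $a_l\in S_{v[s-1]}$, for all $l$. If $P_{s,t}a_l=P_{s,t}a_{l'}$ for some $t$, Lemma 2.1 brings the two solutions into one set $N(a)$ and then makes them asymptotic. This forces $l=l'$. So $r(s,t)\ge q$ for all $t$, which gives $r^+\ge q$.

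If $\mathbf v$ is resetting, each sequence $t\mapsto P_{s,t}a$ joins an entire attractor sequence after a reset window. Every captured trajectory is therefore asymptotic to one of the $E$ solutions $\mathbf x^{\mathbf a}$. These are more than $2\delta$ apart at settled times, so $\mathcal I_w=E$.

(c) The solutions $\mathbf x^{\mathbf a}$ are uniformly separated, because settled times have bounded gaps and the maps are uniformly continuous. All windows of some length $n_0$ are reset windows. Given $\eta$, choose $n$ with $\ell(Y_{s,s+n})<\eta$ for all $s$. If $y\notin Y_{s,s+n}$, then $\Phi_{s,t}y\in N(a[t])$ for some entire attractor sequence and some settled $t\le s+n+n_0+2m_0$. Lemma 2.2 supplies the required neighbourhoods. ∎

### 2.2. Exact echo index for every slow input

Our next assumption concerns only the individual maps and single switches between them.

**Assumption 2.2.**

(i) Each $Df_i$ is Hölder with exponent $\beta\in(0,1]$, and $f_i(X)\subset\operatorname{int}X$.

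(ii) For every input that changes symbol at most once, and every entire solution $\mathbf x$ for it, the only bounded solution on $\mathbb Z$ of
$$\xi[k]=Df_{v[k]}(x[k])^T\,\xi[k+1]\tag{3}$$
is zero.

**Remark 2.2.** Condition (ii) adapts Mañé's characterization of Axiom A with strong transversality [9]. It does not exclude horseshoes or critical points. It is $C^1$-open. Indeed, given nonzero bounded solutions for a convergent sequence of systems, normalize them to supremum one, shift time so that $|\xi[0]|\ge1/2$, and pass to a limit.

**Remark 2.3.** Suppose the $f_i$ are Morse–Smale diffeomorphisms onto their images. For a switch from $i$ to $j$ at time $0$, the point $x[0]$ lies on an unstable manifold of $f_i$ and on a stable manifold of $f_j$. The pairing of $\xi$ with a solution of the variational equation is constant in time. If $\xi$ is bounded, $\xi[0]$ is therefore normal to both manifolds. So (ii) holds if all these manifolds are transverse. For smooth maps, Sard's theorem gives this after conjugating the $f_i$ by almost any small translations.

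Let $\Lambda=\max_i\max_X\|Df_i\|$. For a string $A=(A_0,\dots,A_{n-1})$ of $d\times d$ matrices of norm at most $\Lambda$, define $L:\mathbb R^{d(n+1)}\to\mathbb R^{dn}$ by
$$(Lw)_k=w_k-A_{k-1}w_{k-1},\qquad1\le k\le n.$$
Then $(L^T\xi)_k=\xi_k-A_k^T\xi_{k+1}$ for $0\le k\le n$, where $\xi_0=\xi_{n+1}=0$. We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_\infty=\max_k|w_k|$. Put
$$H=LL^T,\qquad J(A)=\sqrt{\det H}.$$
Call $A$ *$c$-regular* if $H\ge c^2I$. The *string of $x$ on $[s,t]$* consists of the matrices $Df_{v[k]}(\Phi_{s,k}x)$ for $s\le k<t$. We denote its value of $J$ by $J_{s,t}(x)$.

The number $J_{s,t}(x)$ is the $d$-dimensional Jacobian of the orbit map $\Psi(x)=(\Phi_{s,k}x)_{k=s}^t$. To see this, write $L=L_1(-G\ \ I)$, where $L_1$ is the unit triangular matrix formed by the last $n$ block columns. Then $D\Psi=\binom IG$, and $\det H=\det(I+GG^T)=\det(I+G^TG)$.

**Lemma 2.4.** *Under Assumption 2.2 there are $m_1\ge m_0$ and $c\in(0,1)$ with the following property. If $\mathbf v\in\mathcal U_{m_1}$ and*
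$$x\in X_s:=\Phi_{s-m_1,s}(X),$$
*then the string of $x$ on any $[s,t]$ is $c$-regular.*

**Proof.** We first claim that, for some $m_1$ and $C$, all such strings satisfy $\|\xi\|_\infty\le C\|L^T\xi\|_\infty$. If not, for each $m$ there are an input in $\mathcal U_m$, a trajectory with a past of length $m$, and a $\xi$ with $\|\xi\|_\infty=1$ and $\|L^T\xi\|_\infty\le1/m$. Extend $\xi$ by zero. It then satisfies (3) up to an error $1/m$ along that past and at all later times. Shift time so that $|\xi[0]|=1$, and take a pointwise convergent subsequence. The limiting input changes symbol at most once, and the limit contradicts Assumption 2.2(ii).

Now fix $j$ and apply the claim to $\xi'_k=\kappa^{|k-j|}\xi_k$, where $0<\kappa<1$. We have
$$|(L^T\xi')_k|\le\kappa^{|k-j|}|(L^T\xi)_k|+(\kappa^{-1}-1)\Lambda\|\xi'\|_\infty.$$
Choose $\kappa$ with $C\Lambda(\kappa^{-1}-1)\le1/2$. Then $|\xi_j|\le2C\max_k\kappa^{|k-j|}|(L^T\xi)_k|$. Squaring and summing over $j$ gives $\|\xi\|^2\le4C^2\frac{1+\kappa^2}{1-\kappa^2}\|L^T\xi\|^2$. ∎

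A trajectory may pass saddles with different numbers of unstable directions, so we cannot assume a hyperbolic splitting along it. The next lemma takes the place of one. Part (c) uses the polynomial approximation argument for band matrices of Demko, Moss and Smith [5].

**Lemma 2.5.** *There is $C=C(d,c,\Lambda,\beta)$, independent of $n$, such that the following hold for $c$-regular strings $A,A'$ of length $n$.*

*(a) If $A$ is cut into two consecutive strings $A^1,A^2$, both are $c$-regular, and $J(A^1)J(A^2)\le CJ(A)$.*

*(b) $|\log J(A)-\log J(A')|\le C\sum_k\|A_k-A_k'\|$.*

*(c) If $Lw=0$, then $\sum_k|w_k|^\beta\le C\|w\|_\infty^\beta$.*

**Proof.** For symmetric $H,H'\ge c^2I$, differentiating $\log\det$ along the segment between them gives
$$|\log\det H-\log\det H'|\le dc^{-2}\sum_{k,l}\|H_{kl}-H'_{kl}\|,\tag{4}$$
where the sum is over $d\times d$ blocks. Our $H$ is block tridiagonal, with $H_{kk}=I+A_{k-1}A_{k-1}^T$ and $H_{k+1,k}=-A_k$. This gives (b). The matrices $H^1,H^2$ of the two pieces are principal submatrices of $H$, and $H^1\oplus H^2$ differs from $H$ in just two blocks. So (4) also gives (a).

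For (c), let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $\ker L$. Put $Q=I-L^TL/(1+\Lambda)^2$, and define $\nu\in(0,1)$ by $\nu^4=1-c^2/(1+\Lambda)^2$. Then $\|Q^p-\Pi\|\le\nu^{4p}$, while $(Q^p)_{kl}=0$ for $|k-l|>p$. Hence $\|\Pi_{kl}\|\le\nu^{4|k-l|-4}$.

Let $\pi_k=\operatorname{tr}\Pi_{kk}$, so that $\sum_k\pi_k=d$. Since $\Pi_{kk}=\sum_l\Pi_{kl}\Pi_{kl}^T$, we also have $\|\Pi_{kl}\|\le\pi_k^{1/2}$. The geometric mean of the two bounds gives
$$\sum_l\|\Pi_{kl}\|\,\nu^{-|k-l|}\le C'\pi_k^{1/4},\qquad C'=\frac{1+\nu}{\nu^2(1-\nu)}.$$
Let $\Gamma$ consist of $0$ and the indices $k$ at which the left side exceeds $1/2$. Then $\#\Gamma\le1+d(2C')^4$.

Let $\omega=\max_k\nu^{-\operatorname{dist}(k,\Gamma)}|w_k|$. If the maximum is attained outside $\Gamma$, the identity $w_k=\sum_l\Pi_{kl}w_l$ gives $\omega\le\omega/2$. If it is attained in $\Gamma$, then $\omega\le\|w\|_\infty$. In both cases $|w_k|\le\nu^{\operatorname{dist}(k,\Gamma)}\|w\|_\infty$ for all $k$, and (c) follows by summation. ∎

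We next prove a version of the volume lemma of Bowen and Ruelle [2]. A nonautonomous version on uniformly hyperbolic sets is in [4]. Put
$$B_{s,t}(x,\epsilon)=\{y\in X:\ |\Phi_{s,k}y-\Phi_{s,k}x|<\epsilon\ \text{ for }s\le k\le t\}.$$

**Lemma 2.6.** *Under Assumption 2.2 there are $\epsilon_0,C>0$ such that, for all $\mathbf v\in\mathcal U_{m_1}$, $s<t$, $x\in X_s$ and $\epsilon\le\epsilon_0$,*
$$C^{-1}\epsilon^d\le J_{s,t}(x)\,\ell(B_{s,t}(x,\epsilon))\le C\epsilon^d.$$
*Moreover $C^{-1}\le J_{s,t}(y)/J_{s,t}(x)\le C$ for $y\in B_{s,t}(x,\epsilon)$.*

**Proof.** Choose $\epsilon_0\le1$ such that each ball of radius $\epsilon_0$ centred in $\bigcup_if_i(X)$ lies in $X$, and every $Df_j$ varies by at most $c/2$ on it. Write $B=B_{s,t}(x,\epsilon)$ and $\mathbf x=\Psi(x)$.

Trajectories are the zeros of the map $F(\mathbf y)_k=y_k-f_{v[k-1]}(y_{k-1})$, and $DF(\mathbf x)=L$. On the convex set $\|\mathbf y-\mathbf x\|_\infty<\epsilon_0$ we have $\|DF-L\|\le c/2$. So any value or average $L'$ of $DF$ on this set comes from a $(c/2)$-regular string. If $L'w=0$, then
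$$c\|(I-\Pi)w\|\le\|Lw\|\le\tfrac c2\|w\|,\qquad\text{so}\qquad\|\Pi w\|\ge\tfrac12\|w\|.\tag{5}$$
Every tangent vector of $\Psi(B)$, and every difference of two points of $\Psi(B)$, is annihilated by such an $L'$.

For $y\in B$, apply Lemma 2.5(c) to $w=\Psi(y)-\mathbf x$. It gives $\sum_k|w_k|^\beta\le C\epsilon^\beta$, and hence $\|w\|\le C\epsilon$. Lemma 2.5(b) and the Hölder condition now bound $J_{s,t}(y)/J_{s,t}(x)$ above and below.

Define $h:B\to\ker L$ by $h(y)=\Pi(\Psi(y)-\mathbf x)$. By (5), $h$ is injective, and its Jacobian lies between $2^{-d}J_{s,t}(y)$ and $J_{s,t}(y)$. The volume of $h(B)$ is therefore comparable to $J_{s,t}(x)\ell(B)$. We have seen that $h(B)$ lies in a ball of radius $C\epsilon$. It remains to show that it contains every $z\in\ker L$ with $\|z\|<\epsilon/2$.

Let $L^+=L^TH^{-1}$, which has norm at most $1/c$. On the set $\{\zeta\perp\ker L:\|\zeta\|\le\|z\|\}$ consider
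$$\zeta\mapsto\zeta-L^+F(\mathbf x+z+\zeta)=-L^+\big[F(\mathbf x+z+\zeta)-L(z+\zeta)\big].$$
This maps the set into itself with Lipschitz constant $1/2$. At its fixed point $F(\mathbf x+z+\zeta)=0$ and $\|z+\zeta\|<\epsilon$. So $\mathbf x+z+\zeta\in\Psi(B)$, and $z\in h(B)$. ∎

Define the *autonomous escape volumes*
$$e_i(n)=\ell\{x\in X:\ \operatorname{dist}(f_i^k(x),S_i)>\delta\ \text{ for }1\le k\le n\}.$$
They decrease to zero by Assumption 2.1(iii). The key estimate is that each switch costs only a bounded factor.

**Lemma 2.7.** *Under Assumption 2.2 there is a constant $C_1$ with the following property. Let $\mathbf v\in\mathcal U_{m_1}$ and $s=t_0<\dots<t_q=t$, and suppose $\mathbf v$ equals $i_j$ on $[t_{j-1},t_j)$. Then*
$$\ell(Y_{s,t}\cap X_s)\le\prod_{j=1}^qC_1\,e_{i_j}(t_j-t_{j-1}).\tag{6}$$

**Proof.** Fix $\epsilon=\min(\epsilon_0/2,\delta)$ and put $Y=Y_{s,t}\cap X_s$. Write $B_j$ and $J_j$ for balls and Jacobians on $[t_{j-1},t_j]$. The set $\Phi_{s,t_{j-1}}(Y)$ lies in $X_{t_{j-1}}$. Choose in it a maximal subset $Z_j$ such that $z'\notin B_j(z,\epsilon)$ for distinct $z,z'\in Z_j$.

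The balls $B_j(z,\epsilon/2)$, $z\in Z_j$, are disjoint, and they lie in the set whose measure is $e_{i_j}(t_j-t_{j-1})$. Lemma 2.6 gives
$$\sum_{z\in Z_j}J_j(z)^{-1}\le C\,e_{i_j}(t_j-t_{j-1}).\tag{7}$$

By maximality, each $x\in Y$ can be given a code $(z_1,\dots,z_q)\in\prod_jZ_j$ with $\Phi_{s,t_{j-1}}x\in B_j(z_j,\epsilon)$ for all $j$. All points with the same code as $x$ lie in $B_{s,t}(x,2\epsilon)$. By Lemmas 2.5(a) and 2.6, with $C$ large enough, this ball has measure at most
$$\frac C{J_{s,t}(x)}\le\prod_{j=1}^q\frac{C}{J_j(\Phi_{s,t_{j-1}}x)}\le\prod_{j=1}^q\frac{C^2}{J_j(z_j)}.$$
Sum over the codes that occur and apply (7). ∎

**Theorem 2.8.** *Suppose Assumptions 2.1 and 2.2 hold. There is an $m_{\min}$ such that the following hold for every $\mathbf v\in\mathcal U_{m_{\min}}$.*

*(a) $\ell(Y_{s,s+n})\to0$ as $n\to\infty$, uniformly in $s$ and $\mathbf v$. The convergence is exponential if the maps have no critical points.*

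*(b) If the echo index is defined, then $\mathcal I(\mathbf v)=r^+$.*

*(c) If $\mathbf v$ is resetting, in particular if it is recurrent, then $\mathcal I_w(\mathbf v)=E$. For such an input the echo index is defined if and only if $r^-=r^+$, and then*
$$\mathcal I(\mathbf v)=E.$$

**Proof.** Choose $m=m_{\min}\ge m_1$ with $C_1e_i(m)\le1/2$ for all $i$. Cut every block into pieces with lengths in $[m,2m)$. A window of length $n$ consists of at least $n/(2m)-2$ whole pieces and at most two fragments. By (6),
$$\ell(Y_{s,s+n}\cap X_s)\le C\,2^{-n/(2m)}.$$
The map $\Phi_{s,s+m_1}$ sends $Y_{s,t}$ into $Y_{s+m_1,t}\cap X_{s+m_1}$. Only finitely many such maps occur. Each pushes Lebesgue measure on $X$ to an absolutely continuous finite measure, whose density is bounded if there are no critical points. This proves (a).

Proposition 2.3 now gives (b), and all of (c) except the necessity of $r^-=r^+$. If $\mathbf v$ is resetting and its index is defined, then $r^+=\mathcal I=\mathcal I_w=E=r^-$. ∎

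**Corollary 2.9.** *Suppose in addition that there are two symbols, that the attractors are fixed points, and that $m_{\min}\le m_i^-\le m_i^+<\infty$. Then every input in $\mathcal U(m^\pm)$ has echo index equal to the number of periodic points of $P_1P_0:S\to S$.*

**Proof.** Each word acts as an alternating product of $P_0$ and $P_1$. Once the word contains $2\#S+2$ blocks, its rank is the number of periodic points of $P_1P_0$. Blocks have bounded length, so $r^-$ and $r^+$ both equal this number. ∎

In the terminology of [1], these subshifts have *consistent echo*.

### 2.3. Exact count for almost every input

For random block lengths, Assumption 2.2 can be replaced by an extension of Assumption 2.1(iv) from attracting orbits to all orbits. It is needed for only one pair of symbols.

**Assumption 2.3.** There are symbols $i\ne j$ such that $K_j$ contains no forward orbit of $f_i$.

The compactness argument below follows the cooperation principle of Sumi for random holomorphic maps [13, 14]. Let $E_*$ be the least rank of a word of $\mathcal U(m^\pm)$. For fixed point attractors this is the least rank in the semigroup generated by $P_0,\dots,P_{M-1}$, so it does not depend on $m^\pm$.

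**Theorem 2.10.** *Suppose Assumptions 2.1 and 2.3 hold. There is an $m_2$ with the following property. Let $m_k^-\ge m_2$ for all $k$, let $m_i^+\ge m_i^-+m_2$, and let $\mu$ be a repetition measure on $\mathcal U(m^\pm)$. Then*
$$\mathcal I_w(\mathbf v)=E(\mathbf v)=E_*\qquad\text{for $\mu$-almost every }\mathbf v.$$
*Moreover, there are $C,\gamma>0$ such that $\mu\{\mathbf v:x\in Y_{s,s+n}\}\le Ce^{-\gamma n}$ for every $x\in X$.*

**Proof.** For each $y\in X$ there is a $p\ge0$ with $f_i^p(y)\notin K_j$. Hence there is a $q\ge1$ with $\operatorname{dist}(f_j^qf_i^p(y),S_j)<2\delta$. This condition is open in $y$. By compactness, $p=p(y)$ and $q=q(y)$ can be bounded by one number $m_2\ge m_0$.

Condition on the Markov chain before a time $t\ge s$. This determines $\Phi_{s,t}x$. Consider the following admissible continuation. Reach the start of a new block of $i$ in a bounded number of steps. Let $y$ be the state after the first $m_i^-$ steps of that block. Repeat $i$ a further $p(y)$ times, then switch to $j$.

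This continuation captures the trajectory. Its length is at most some $T$ and its conditional probability is at least some $\kappa>0$, both independent of $x$ and of the past. Therefore
$$\mu\{\mathbf v:x\in Y_{s,s+nT}\}\le(1-\kappa)^n.$$
By Fubini's theorem and monotonicity in $t$, almost every $\mathbf v$ satisfies $\ell(Y_{s,t})\to0$ for all $s$. Almost every $\mathbf v$ is also resetting, with $r^-=E_*$. Apply Proposition 2.3(b). ∎

Assumption 2.3 is $C^1$-open among systems satisfying Assumption 2.1. This is because it involves boundedly many iterates, and compact subsets of basins stay in basins under perturbation. It is also dense under mild conditions, by a dimension count of the kind used by Sauer, Yorke and Casdagli [12].

**Proposition 2.11.** *Let Assumption 2.1 hold and let $i\ne j$. Suppose that $f_i(X)\subset\operatorname{int}X$, that $f_i$ has at most countably many periodic points, and that $K_j$ has upper box dimension less than $d$. Then there are diffeomorphisms $g$ of $X$, arbitrarily $C^\infty$-close to the identity, such that replacing $f_j$ by $g^{-1}f_jg$ gives a system satisfying Assumptions 2.1 and 2.3.*

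**Proof.** The $\epsilon$-neighbourhood of $K_j$ has volume $O(\epsilon^\sigma)$ for some $\sigma>0$. Fix an integer $n>d/\sigma$. Let $\chi$ be a smooth function supported in $\operatorname{int}X$ and equal to one on $f_i(X)$. Put $g_p=\mathrm{id}+\chi p$, where $p$ ranges over a small ball of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree less than $n$. Conjugation by $g_p$ preserves Assumption 2.1(i)–(iii). It preserves (iv) because $p$ is small.

Call $p$ *bad at $x\in f_i(X)$* if $g_p(f_i^kx)\in K_j$ for all $k\ge0$. It suffices to show that almost no $p$ is bad at any point. A finite orbit contains a periodic point $z$, and $\{p:z+p(z)\in K_j\}$ is null. There are only countably many such $z$.

A point with infinite orbit lies in one of the compact sets $V_l\subset f_i(X)$, $l\in\mathbb N$, on which $x,\dots,f_i^{n-1}x$ are pairwise at least $1/l$ apart. By interpolation, the linear map $p\mapsto(p(f_i^kx))_{k<n}$ is onto $\mathbb R^{dn}$, uniformly for $x\in V_l$. Cover $V_l$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$ centred in $V_l$. If $p$ is bad at a point of the ball with centre $x$, then all $n$ points $g_p(f_i^kx)$ lie within $O(\epsilon)$ of $K_j$. Such $p$ have measure $O(\epsilon^{n\sigma})$. The total over the cover is $O(\epsilon^{n\sigma-d})$, which tends to zero. ∎

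### 2.4. Obstructions that persist for long repetitions

The extra attractors in [1, Section 2.3] disappear when the blocks are long. In the following two examples they do not.

**Example 2.1.** On $X=[-1,1]^2$ let
$$f_0(x,y)=\big(\tanh2x,\ \tfrac y4+\tfrac{x^2}2\big),\qquad f_1(x,y)=\big(\tfrac x4+\tfrac{y^2}2,\ \tanh2y\big).$$
Let $a>0$ solve $a=\tanh2a$. Then $S_0=\{(\pm a,2a^2/3)\}$ and $K_0=\{x=0\}$, and symmetrically for $f_1$. Assumption 2.1 holds. Since $P_1$ identifies the two points of $S_0$, we have $E=r^\pm=1$ for all inputs with bounded blocks.

Both maps fix the origin, and $D(f_1^qf_0^p)(0)=\operatorname{diag}(2^{p-2q},2^{q-2p})$. For $p,q\in[m,3m/2]$ this has norm at most $2^{-m/2}$. So for every input with block lengths in this range, the origin attracts an open set. For $m\ge m_0$, Lemma 2.2 gives a second response, and $\mathcal I_w\ge2>E$. Hence neither Assumption 2.2 nor Assumption 2.3 can be omitted from its theorem.

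**Example 2.2.** Let $X=[-7,7]$. Take $f_1$ smooth with $f_1'>0$, equal to $2x-3$ on $[0,4]$, and with no other fixed points than hyperbolic sinks at $\pm6$. For $m\ge3$ put
$$c_m=\tfrac32-\tfrac1m,\qquad z_m=2^{1-m}c_m,\qquad y_m=3-2^{-m}(3-z_m).$$
The $y_m$ increase to $3$, and $y_3>2$. Take $f_0$ smooth and strictly increasing, equal to $2x$ on $[-1,1]$, and with no other fixed points than hyperbolic sinks at $\pm5$. Require also that $f_0(c_m)=y_m$, and that the critical points of $f_0$ are exactly the $c_m$ and $3/2$.

Such a map exists. On $[c_m,c_{m+1}]$ use an affine copy of a fixed increasing smooth function that is flat at both endpoints. Its $k$th derivative is $O(m^{2k}2^{-m})$, so the pieces join smoothly at $3/2$.

Here $K_0=\{0\}$ and $K_1=\{3\}$. Assumptions 2.1 and 2.3 hold, and $E=2$. However $f_0^m(z_m)=y_m$, $f_1^m(y_m)=z_m$ and $(f_1^mf_0^m)'(z_m)=0$. The periodic input with period $0^m1^m$ thus has an attracting solution in $[0,3]$. The intervals $[5,7]$ and $[-7,-5]$ are positively invariant, so $\mathcal I_w\ge3$ for every $m\ge3$. Hence "almost every" cannot be replaced by "every" in Theorem 2.10.

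## 3. Exact echo index for RNNs

Consider a network of leaky-integrator neurons on $X=[-1,1]^d$,
$$f_i(x)=(1-\alpha)x+\alpha\tanh(Wx+b_i),\qquad b_i=W_{in}u_i+b,\tag{8}$$
where $0<\alpha<1$ and $u_0,\dots,u_{M-1}$ are distinct input values of any dimension.

### 3.1. Networks with symmetric weights

For symmetric weights, the hypotheses of Theorem 2.10 hold for almost all parameters. We use the Lyapunov function of Hopfield [6] and of Marcus and Westervelt [10].

**Theorem 3.1.** *Let $W$ be symmetric with $(2-\alpha)I+\alpha W$ positive definite. For $(W_{in},b)$ in an open set of full measure, the maps (8) satisfy Assumptions 2.1 and 2.3, with fixed point attractors. Hence, for repetition measures as in Theorem 2.10, the weak echo index almost surely equals the least rank in the semigroup generated by $P_0,\dots,P_{M-1}$.*

**Proof.** The function $\det Df_i$ is analytic on $\mathbb R^d$. It tends to $(1-\alpha)^d$ along any ray that no nonzero row of $W$ annihilates. This gives Assumption 2.1(i).

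Let $\psi(x)=\sum_k\int_0^{x_k}\operatorname{artanh}t\,dt$, whose Hessian is at least $I$, and put
$$V(x)=\psi(x)-\tfrac12x^TWx-b_i^Tx.$$
Let $y=\tanh(Wx+b_i)$ and $\Delta=y-x$, so that $f_i(x)=x+\alpha\Delta$ and $\nabla\psi(y)=Wx+b_i$. Strong convexity gives
$$\psi(f_ix)-\psi(x)\le\alpha(\psi(y)-\psi(x))-\tfrac{\alpha(1-\alpha)}2|\Delta|^2\le\alpha(Wx+b_i)^T\Delta-\tfrac{\alpha(2-\alpha)}2|\Delta|^2.$$
Therefore
$$V(f_ix)-V(x)\le-\tfrac\alpha2\,\Delta^T\big((2-\alpha)I+\alpha W\big)\Delta.$$
So the steps of every orbit tend to zero, and all its limit points are fixed.

The fixed points solve $\Theta(x):=\operatorname{artanh}x-Wx=b_i$. The map $\Theta:(-1,1)^d\to\mathbb R^d$ is proper, so by Sard's theorem its regular values form an open set of full measure. Let $b_i$ be regular. Then there are finitely many fixed points, and every orbit converges to one of them.

At a fixed point put $R=\operatorname{diag}(1-x_k^2)$. The matrix $I-Df_i=\alpha R\,D\Theta$ is invertible. The matrix $I+Df_i$ is similar to $R^{1/2}((2-\alpha)R^{-1}+\alpha W)R^{1/2}$, which is positive definite. So the eigenvalues of $Df_i$ are real, greater than $-1$ and different from $1$, and the fixed point is hyperbolic. The set $K_i$ lies in countably many preimages of local stable manifolds of positive codimension, so it is null. This gives (ii) and (iii).

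Call a pair $(b_i,b_j)$ *good* if both values are regular and no fixed point of $f_i$ lies in $K_j$. This is an open condition. For regular $b_j$, it excludes only the critical values $b_i$ and the null set $\Theta(K_j\cap(-1,1)^d)$. So almost every pair is good. For $i\ne j$ the linear map $(W_{in},b)\mapsto(b_i,b_j)$ is onto. Hence all pairs are good on an open set of full measure.

Goodness gives (iv). It also gives Assumption 2.3, since an orbit of $f_i$ in the closed set $K_j$ would have its limit there. ∎

### 3.2. An example with weakly coupled neurons

**Proposition 3.2.** *Suppose $W$ is diagonal with $1-\alpha+\alpha W_{kk}>0$ for all $k$, and all pairs $(b_i,b_j)$, $i\ne j$, are good. Then Theorem 2.8 applies to (8), and to every network with symmetric weights and sufficiently close parameters.*

**Proof.** Goodness is also open in symmetric $W$, and Assumption 2.2(i) is clear. By Remark 2.2 it suffices to check Assumption 2.2(ii) for diagonal $W$.

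Each coordinate then evolves under interval maps with positive derivative and hyperbolic fixed points, and (3) decouples. Suppose a component of $\xi$ is bounded and nonzero, for an input that switches from $i$ to $j$, where we allow $i=j$. That coordinate of $\mathbf x$ must converge backwards to a stable fixed point and forwards to an unstable one. As the interval maps are injective, the coordinate is constant. This is impossible if $i=j$. If $i\ne j$, it places an attractor of $f_i$ in $K_j$, contrary to goodness. ∎

For instance, take $W=\frac74I$, so that every neuron has the self-weight of the bistable neuron in [1, Section 3.2]. The function $\operatorname{artanh}x-\frac74x$ turns at $\pm\sqrt{3/7}$, with critical values $\mp b_*$, where $b_*\approx0.36$. A neuron whose bias has modulus above $b_*$ has one fixed point. If the modulus is below $b_*$, it has an unstable fixed point between the turning points and a stable one beyond each.

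Use two symbols whose biases differ in each coordinate and avoid $\pm b_*$. Suppose that $q$ neurons are bistable for both symbols. The map $P_1P_0$ preserves the signs of these $q$ neurons and forgets the others. By Corollary 2.9, every input with sufficiently long blocks of bounded length has echo index exactly $2^q$. The same holds after adding any sufficiently weak symmetric coupling, which does not change the automaton. For $q\ge1$, the results of [1] give only the lower bound.

## 4. Conclusions

The lower bound of [1] can be strict for arbitrarily long repetitions, but it becomes an exact count under either of two conditions. With transversality, slow switching creates no response beyond those of the automaton on the attractors. With random block lengths, it is enough that no orbit of one map stays forever outside the basins of another.

Estimate (6) also bears on the question about transients raised in [1]. If $e_i(n)=O(e^{-\gamma n})$ for all $i$ and there are no critical points, then the uncaptured volume decays at any given rate below $\gamma$ once the blocks are long enough.

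Several questions remain. Theorem 2.10 concerns the weak index, and by Proposition 2.3 the uniform index is almost surely undefined there unless $r^+=E_*$. For inputs that are not resetting, Theorem 2.8 gives the only possible value of the index but does not decide whether it is defined. We have not shown that Assumption 2.2 is generic within the family (8) at strong coupling. Quasiperiodic and chaotic attractors, which can meet several basins of the next map, lie outside our argument.
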